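# The Communication Cost of Federated Domain Discrimination Is Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial domain adaptation measures the gap between a source and a target distribution by the advantage of the best domain classifier in a class $\mathcal H$. We determine how many bits this measurement costs when the two domains sit on different clients. The answer holds for every finite class $\mathcal H$ and against all randomized interactive protocols, up to powers of $\log(|\mathcal H|/\varepsilon)$ and constant changes in the accuracy $\varepsilon$.

Let $E(\varepsilon)$ be the metric entropy of the set of all distributions under the $\mathcal H$-divergence. Additive error $\varepsilon$ costs $E(\varepsilon)$ bits, so one upload per client is essentially as good as any number of adversarial rounds. Allowing a multiplicative factor $\alpha$ lowers the cost to $1+E(\varepsilon)/\alpha^2$. We also prove matching bounds for any number of clients and for any degree of domain-label imbalance. In fixed dimension $D$, the cost is $\tilde\Theta(\varepsilon^{-2D/(D+1)})$ for linear domain classifiers and $\tilde\Theta(\varepsilon^{-2D/(D+3)})$ for two-layer ReLU critics.

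## 1 Introduction

In federated adversarial domain adaptation, clients jointly train a classifier that separates source data from target data (Peng et al., 2020). Its advantage is the quantity that the feature extractor tries to reduce, and it is the term that controls the target error. The difficulty is that a client may hold only one of the two domains.

Shen et al. (2021) identified this imbalance of domain labels as the main obstacle. Their experiments show federated descent-ascent deteriorating as the domains are separated across clients. Their FedMM optimizer corrects the drift and comes with a stationarity analysis for strongly concave discriminator objectives.

This leaves open what the separation itself costs. For a general domain classifier, a stationary point does not certify that the domains are close. A different protocol might also communicate much less than any gradient method, since it has to produce only one number. We show that producing this number is essentially as expensive as describing a client's whole distribution at the resolution of the classifier.

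**Contributions.** The following bounds are tight for each class separately, in the sense of Theorem 1.

- **Separated domains.** Estimating the divergence within a factor $\alpha$ and additive error $\varepsilon$ costs $1+E(\varepsilon)/\alpha^2$ bits. For $\alpha=1$, the same cost applies to finding a nearly best domain classifier.
- **Label imbalance.** If each client also has $m$ examples from the other domain, the cost becomes a penalized entropy $E(\varepsilon,m)$. For linear classifiers it is $\min\{\varepsilon^{-2D/(D+1)},\,1+(m\varepsilon^2)^{-D}\}$.
- **Many clients.** With $N$ heterogeneous clients per domain, the cost is $\sup_{t\ge\varepsilon}E(t)\min\{N,(t/\varepsilon)^2\}$. A single round attains it.

## 2 Centralized Domain Discrimination

Let $X$ be a finite feature space, and let $\mathcal H$ be a set of $K\ge2$ functions $h:X\to[0,1]$. Write $P(h)=\mathbb E_{x\sim P}h(x)$, and call $a(P)=(P(h))_{h\in\mathcal H}$ the *profile* of $P$. The inner maximization of adversarial domain adaptation has value

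$$d_{\mathcal H}(P,Q)=\max_{h\in\mathcal H}|P(h)-Q(h)|=\|a(P)-a(Q)\|_\infty .$$

Suppose $\mathcal H$ contains the disagreement indicators of all pairs of binary label predictors. Ben-David et al. (2010) show that each predictor $\zeta$ then satisfies

$$\mathrm{err}_Q(\zeta)\le \mathrm{err}_P(\zeta)+d_{\mathcal H}(P,Q)+\min_{\zeta'}\{\mathrm{err}_P(\zeta')+\mathrm{err}_Q(\zeta')\}. \tag{1}$$

A family $\mathcal P$ of distributions is *$s$-separated* if its pairwise $d_{\mathcal H}$-distances are at least $s$. Its KL radius is

$$\kappa(\mathcal P)=\min_\mu\max_{P\in\mathcal P}\mathrm{KL}(P\|\mu).$$

Define

$$E(s,m)=\sup_{\mathcal P\ s\text{-separated}}\big\{\ln|\mathcal P|-m\,\kappa(\mathcal P)\big\},\qquad E(s)=E(s,0),$$

$$W_N(s)=\sup_{t\ge s}E(t)\min\{N,(t/s)^2\}.$$

A maximal $s$-separated family is an $s$-net, so there is an $s$-net with at most $e^{E(s)}$ members.

Throughout, $0<\varepsilon\le1$ and $L=\lceil\ln(8K/\varepsilon)\rceil$. The letters $c,C$ denote positive universal constants that may change between lines.

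## 3 Federated Domain Discrimination Formulation

Clients have unlimited computation and public randomness. They write bits on a board that all clients and the server can read, in any number of rounds. The server has no data and announces the output. The cost is the worst-case number of bits written. A protocol must succeed with probability at least $2/3$ on every input.

For $\alpha\ge1$, an *$(\alpha,\varepsilon)$-estimate* is a number $\hat d$ with

$$d_{\mathcal H}(P,Q)-\varepsilon\le\hat d\le\alpha\, d_{\mathcal H}(P,Q)+\varepsilon .$$

Thus $\hat d+\varepsilon$ can replace the divergence in (1). We study three optimal costs.

- $R_{\rm apx}(\varepsilon,\alpha)$: the source client knows $P$, the target client knows $Q$, and the output is an $(\alpha,\varepsilon)$-estimate.
- $R_{\rm imb}(\varepsilon,m)$: in addition, each client has $m$ independent samples from the other client's distribution. The output is a $(1,\varepsilon)$-estimate.
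- $R_{\rm fed}(\varepsilon,N)$: source clients know $P_1,\dots,P_N$ and target clients know $Q_1,\dots,Q_N$, one distribution each. The output is a $(1,\varepsilon)$-estimate for $P=\frac1N\sum_iP_i$ and $Q=\frac1N\sum_iQ_i$.

The inputs may be empirical distributions. The lower bounds also apply to clients that can only sample their own distributions.

### 3.1 A Simple One-Round Protocol

With two clients, each can send its nearest point in a public $\varepsilon/2$-net. This gives a $(1,\varepsilon)$-estimate with $O(E(\varepsilon/2))$ bits.

The server in fact learns the advantage of every classifier. Take $\mathcal H$ to consist of all compositions of a domain classifier with a feature extractor, together with the bounded source losses. The server can then solve the entire minimax problem to accuracy $O(\varepsilon)$.

## 4 Algorithms

### 4.1 Successive Agreement

To save a factor $\alpha^2$, the clients try to agree on smaller and smaller balls containing both profiles. Inside the current ball, each client represents its profile by a high-entropy distribution over net points. Close profiles give close distributions, and close distributions can be sampled jointly with few bits.

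Fix an $\varepsilon/64$-net $\Lambda$ of profiles, and put

$$\gamma=32\ln(2K),\qquad \lambda=\frac1{32(1+E(\varepsilon/64))},\qquad \phi(y)=\frac1\gamma\ln\sum_{h}\big(e^{\gamma y_h}+e^{-\gamma y_h}\big).$$

For a finite set $U\subset\mathbb R^K$ and $y\in\mathbb R^K$, define the distribution on $U$

$$\pi_y=\arg\min_{\pi}\ \big\{\phi\big(\mathbb E_{u\sim\pi}u-y\big)+\lambda\,\mathrm{KL}(\pi\|\mathrm{Unif}(U))\big\}. \tag{2}$$

**Algorithm 1** (for $\alpha\ge8$). Let $a=a(P)$ and $b=a(Q)$. Start with center $o=0$ and radius $t=1$. While $t>\varepsilon/2$:

1. Set $U=\{(v-o)/t: v\in\Lambda,\ \|v-o\|_\infty\le2t\}$.
2. The source client computes $\pi_{(a-o)/t}$, and the target client computes $\pi_{(b-o)/t}$.
3. Using the sampling protocol (F2) of Appendix A.1, the source client draws $CL$ independent points from its distribution and conveys them to the target client. If this would exceed $C'L^3(1+E(\varepsilon/64)/\alpha^2)$ bits, stop and output $2t$. Here $C'$ is a sufficiently large constant.
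4. Let $o'=o+t\bar u$, where $\bar u$ is the mean of these points. Each client reports whether its profile is within $t/2$ of $o'$. If either is not, stop and output $2t$.
5. Replace $(o,t)$ by $(o',t/2)$.

If the loop ends, output $0$.

### 4.2 Multilevel Upload

With many clients, coarse information is collected from many of them and fine information from few.

**Algorithm 2.** Let $t_j=2^j\varepsilon/4$, and let $J$ be the first index with $t_J>1$. Let $q_j(P)$ be the profile of the point nearest to $P$ in a fixed maximal $t_j$-separated family. The map $q_J$ is constant. Do the following separately for each domain.

1. For each $j<J$, publicly sample $n_j=\lceil CL^3(t_j/\varepsilon)^2\rceil$ clients with replacement. If $n_j\ge N$, use every client once instead.
2. Each selected client sends $q_j$ and $q_{j+1}$ of its distribution.
3. The server averages $q_j-q_{j+1}$ at each level and adds these averages to $q_J$.

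Output the $\ell_\infty$ distance between the two resulting vectors.

### 4.3 Using the Minority Samples

**Algorithm 3.** The target client splits its $m$ source examples into $T=O(L)$ batches of size $\lfloor m/T\rfloor$. For each batch, the clients independently run the one-message procedure of Lemma 5 below. The target client takes the coordinatewise median $v$ of the outputs and announces $\|v-a(Q)\|_\infty$ to precision $\varepsilon/4$.

## 5 Communication Analysis

All proofs are in the Appendix.

The main obstacle to a lower bound is that $\mathcal H$ is given. We can plant a hard problem on some classifiers, but the others may have a larger advantage and determine the maximum. The first step is therefore to find a cube of distributions on which *all* classifiers vary at most at the scale of the planted ones.

**Lemma 1** (Local cube). *Let $s\ge\varepsilon$, and let $\mathcal P$ be $s$-separated with $|\mathcal P|\ge2$. There are $t\ge s$, an integer $k\ge c\ln|\mathcal P|/L^3$, classifiers $h_1,\dots,h_k$, numbers $y_1,\dots,y_k$, and members $P_0$ and $(P_\sigma)_{\sigma\in\{\pm1\}^k}$ of $\mathcal P$ such that*

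$$d_{\mathcal H}(P_\sigma,P_0)\le2t,\qquad \sigma_i\big(P_\sigma(h_i)-y_i\big)\ge t/4\qquad\text{for all }\sigma,i. \tag{3}$$

Mixtures of distributions are legal inputs, so we can smooth this cube with Gaussian noise. A small random perturbation of all $k$ coordinates then barely affects any classifier, while a large change in one coordinate stays visible. This leads to the following inequality.

**Lemma 2** (Two clients). *Suppose a $B$-bit protocol gives an $(\alpha,\varepsilon)$-estimate when each client has $m$ samples from the other domain. Then every $32\varepsilon$-separated family $\mathcal P$ satisfies*

$$B+2m\,\kappa(\mathcal P)\ge\frac{c\ln|\mathcal P|}{\alpha^2L^4}.$$

**Lemma 3** (Many clients). *For every $s\ge32\varepsilon$,*

$$R_{\rm fed}(\varepsilon,N)\ge cL^{-5}E(s)\min\{N,(s/\varepsilon)^2\}.$$

The next two lemmas give the upper bounds.

**Lemma 4** (Stability). *The distributions in (2) satisfy*

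$$\mathrm{KL}(\pi_y\|\pi_{y'})\le\frac{\gamma}{4\lambda}\|y-y'\|_\infty^2 .$$

*If $|U|\le e^{E(\varepsilon/64)}$ and $y$ is within $1/32$ of a point of $U$, then $\|\mathbb E_{\pi_y}u-y\|_\infty\le3/32$.*

**Lemma 5** (Completing a sample). *Let $n\ge0$ and $r=E\big(\varepsilon/6,\frac{n+1}{200L}\big)$. There is a public-coin procedure in which the source client sends $O(L(1+r))$ bits, after which the target client uses $n$ samples from $P$ to output $v\in\mathbb R^K$. For every $P$ and every $h$,*

$$\Pr\big(|v_h-P(h)|\le3\varepsilon/4\big)\ge0.8 .$$

*The source client does not see the samples.*

**Theorem 1** (Communication cost for every class). *For all $X$, $\mathcal H$, $\varepsilon$, $\alpha\ge1$, $m\ge0$ and $N\ge1$,*

$$\frac{c}{L^4}\,\frac{E(32\varepsilon)}{\alpha^2}\ \le\ R_{\rm apx}(\varepsilon,\alpha)\ \le\ CL^4\Big(1+\frac{E(\varepsilon/64)}{\alpha^2}\Big), \tag{4}$$

$$\frac{c}{L^4}\,E(32\varepsilon,\,CL^4m)\ \le\ R_{\rm imb}(\varepsilon,m)\ \le\ CL^2\big(1+E(\varepsilon/6,\,cm/L^2)\big), \tag{5}$$

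$$\frac{c}{L^5}\,W_N(32\varepsilon)\ \le\ R_{\rm fed}(\varepsilon,N)\ \le\ CL^4\,W_N(\varepsilon/4). \tag{6}$$

The cost cannot be avoided by returning a model in place of a value.

**Corollary 1** (Training). *The bounds (4) with $\alpha=1$, and (5), also hold for finding $h\in\mathcal H$ with $|P(h)-Q(h)|\ge d_{\mathcal H}(P,Q)-\varepsilon$, up to constant changes in $\varepsilon$ and an additive $O(L)$. Moreover, for every $\mathcal H$ there are two feature extractors on $X\times\{0,1\}$ such that these lower bounds hold for choosing the one of smaller divergence, up to error $\varepsilon$.*

**Remark.** The factors in Theorem 1 do not depend on $|X|$. Some dependence on $\ln K$ is necessary. If $\mathcal H$ consists of all subsets of $X$, the entropy at a small constant scale and $\ln K$ are both of order $|X|$. Yet $d_{\mathcal H}$ is then total variation, which has sketches of polylogarithmic size (Indyk, 2006). For a parametric class, $\ln K$ grows with the number of parameters. The theorem is therefore sharp in $\varepsilon,\alpha,m,N$, but only up to a polynomial in the model size.

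## 6 Related Work

Peng et al. (2020) and Shen et al. (2021) give gradient methods for federated adversarial domain adaptation. Our parameter $m$ models the mixing ratio in Figure 2 of the latter paper.

Kane et al. (2019) study two-party agnostic learning. They prove an $\tilde\Omega(1/\varepsilon)$ lower bound for one class and an upper bound based on $\varepsilon$-approximations. They leave the right dependence on $\varepsilon$ open even for half-planes. Corollaries 1 and 2 give the exponent $4/3$ for finding a nearly best half-plane on a grid, with randomization allowed.

Huang and Yi (2014) relate discrepancy to the communication needed to compute an $\varepsilon$-approximation. That output must be accurate on every range, whereas our lower bounds concern one scalar. Gopalan et al. (2025) study estimation of the bilinear quantity $\mathbb E_{x\sim P,y\sim Q}f(x,y)$, where interaction can give a quadratic saving. Theorem 1 rules out such a saving for additive estimation of $d_{\mathcal H}$, apart from powers of $L$.

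The closest result to (4) is the $\Omega(K/\alpha^2)$ bound for approximating $\ell_\infty$ distance (Saks and Sun, 2002; Bar-Yossef et al., 2004). It treats the case where the profiles fill a cube. Our bound covers every polytope of profiles and has a matching protocol for each. Andoni et al. (2015) characterize norms with small sketches, and Błasiok et al. (2017) treat streaming for symmetric norms. Both concern multiplicative error without a restriction to a given convex set.

Several of our tools have earlier sources:

- Lemma 1 rests on the packing bound of Alon et al. (1997).
- Lemma 2 uses the Hellinger rectangle inequality of Bar-Yossef et al. (2004) and a Fisher information bound in the style of Barnes et al. (2020).
- Lemma 3 embeds the hide-and-seek problem of Shamir (2014); see also Braverman et al. (2016).
- Algorithm 1 combines regularized maximum entropy (Dudík et al., 2007) with the sampling protocol of Braverman and Rao (2011). Localizing one scale at a time also appears in embeddings of finite subsets of $\ell_p$ (Naor and Ren, 2025; Krauthgamer et al., 2025).
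- Algorithm 2 is a form of multilevel Monte Carlo (Heinrich, 2001).
- Balancing packing entropy against KL radius is classical in minimax estimation (Yang and Barron, 1999).

## 7 Examples

We evaluate the theorem analytically on two standard domain classifiers. Fix $D\ge2$, let $\varepsilon$ be small, and let $X$ be the grid of spacing $\varepsilon^2$ in $[0,1]^D$.

The *linear* class consists of all halfspace indicators on $X$. The *ReLU* class consists of the functions $(\langle w,x\rangle-b)_+/(2\sqrt D)$, with $(w,b)$ in an $\varepsilon^2$-net of $\{\|w\|_2=1,\ |b|\le\sqrt D\}$ of polynomial size. Its divergence equals that of two-layer networks of any width built from these units, with output weights of $\ell_1$ norm at most one.

Here $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$ and dependence on $D$.

**Corollary 2.** *The costs are as follows, where $N\le c_D\,\varepsilon^{-2}$.*

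| Class | $R_{\rm apx}(\varepsilon,\alpha)$ | $R_{\rm fed}(\varepsilon,N)$ |
|---|---|---|
| Linear | $\tilde\Theta(1+\alpha^{-2}\varepsilon^{-2D/(D+1)})$ | $\tilde\Theta(N^{1/(D+1)}\varepsilon^{-2D/(D+1)})$ |
| ReLU | $\tilde\Theta(1+\alpha^{-2}\varepsilon^{-2D/(D+3)})$ | $\tilde\Theta(N^{3/(D+3)}\varepsilon^{-2D/(D+3)})$ |

*For the linear class,*

$$R_{\rm imb}(\varepsilon,m)=\tilde\Theta\big(\min\{\varepsilon^{-2D/(D+1)},\ 1+(m\varepsilon^2)^{-D}\}\big). \tag{7}$$

To read (7) in terms of a mixing ratio, suppose that a fraction $1-p$ of each domain's $n$ examples lies on the other client. Set $m=(1-p)n$ and take the statistical accuracy $\varepsilon=n^{-1/2}$. Then (7) becomes

$$\tilde\Theta\big(\min\{n^{D/(D+1)},\ (1-p)^{-D}\}\big).$$

The cost rises as the $D$-th power of the imbalance until it reaches the cost of complete separation.

## 8 Conclusions

Metric entropy determines the communication needed to compare separately held domains, for every finite class of domain classifiers. For additive estimation, additional rounds save at most a power of $L$. Larger savings come from multiplicative slack or from mixing the domains across clients, and Theorem 1 quantifies both.

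The protocols are information-theoretic and need not be computationally efficient. We have also not characterized the outer minimization for every family of feature extractors. For that problem, Section 3.1 gives an upper bound and Corollary 1 gives hard instances.

## A Appendix: Proofs

### A.1 Notation and Standard Facts

We write $\mathrm{Ent}$ for Shannon entropy in nats and $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. Then $\mathrm{TV}\le\mathrm{Hel}$. The definition of $L$ gives $2Ke^{-2L}\le1/64$.

**(F1)** (Alon et al., 1997.) Let $F\subset\{1,\dots,b\}^K$ have at least two elements, with pairwise $\ell_\infty$ distances at least $2$. A set $S$ of coordinates is *strongly shattered* if there are integers $(s_i)_{i\in S}$ such that, for every $\sigma\in\{\pm1\}^S$, some $f\in F$ has $\sigma_i(f_i-s_i)\ge1$ on $S$. If $k$ is the largest size of such a set, then

$$|F|\le2(Kb^2)^{\lceil\log_2Y\rceil},\qquad Y=\sum_{i=1}^k\binom Ki b^i .$$

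**(F2)** (Braverman and Rao, 2011.) Suppose two parties know distributions $\mu$ and $\nu$, respectively, on a finite set. For every $\delta>0$ there is a public-coin protocol in which the first obtains a sample from $\mu$ and the second obtains the same sample with probability at least $1-\delta$. Its expected cost is $O(\mathrm{KL}(\mu\|\nu)+\log(1/\delta)+1)$ bits.

**(F3)** Let $\mu$ be the law of a standard Gaussian vector or of a uniform sign vector. Every law $\nu$ satisfies $\|\mathbb E_\nu\xi\|_2^2\le2\,\mathrm{KL}(\nu\|\mu)$. This follows from the variational formula for KL divergence and the bound $\mathbb E_\mu e^{\langle u,\xi\rangle}\le e^{\|u\|_2^2/2}$.

### A.2 Proof of Lemma 1

Let $M(t)$ be the largest size of a $t$-separated subfamily of $\mathcal P$. Then $M(s)=|\mathcal P|$, and $M(t)=1$ for $t>1$. At most $2L$ doublings take $s$ above $1$. Hence some $t=2^js$ satisfies

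$$M(t)/M(2t)\ge|\mathcal P|^{1/(2L)}.$$

A maximal $2t$-separated subfamily covers $\mathcal P$ by at most $M(2t)$ open balls of radius $2t$. One of these balls, with center $P_0$, contains a $t$-separated family $\mathcal P'$ with $|\mathcal P'|\ge|\mathcal P|^{1/(2L)}>1$.

Map each $P\in\mathcal P'$ to the vector with coordinates

$$1+\Big\lfloor\frac{P(h)-P_0(h)+2t}{t/2}\Big\rfloor\in\{1,\dots,8\}.$$

These vectors have pairwise distances at least $2$. By (F1), $\ln|\mathcal P'|\le CkL^2$, where $k$ is the size of a strongly shattered set $\{h_1,\dots,h_k\}$. This gives the bound on $k$.

On coordinate $h_i$, the values mapped to at least $s_i+1$ and those mapped to at most $s_i-1$ are separated by an interval of length $t/2$. Taking $y_i$ to be its midpoint gives (3). ∎

### A.3 Proof of Lemma 2

Assume $|\mathcal P|\ge2$, and take the cube of Lemma 1. It has $t\ge32\varepsilon$.

**Step 1: smoothing.** For $z\in\mathbb R^k$, define the mixture

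$$P^z=\mathbb E_{g\sim N(0,I_k)}P_{\mathrm{sign}(z+g)}.$$

For every $h\in\mathcal H$, differentiating the Gaussian density gives

$$\nabla_zP^z(h)=\mathbb E\big[g\,\big(P_{\mathrm{sign}(z+g)}(h)-P_0(h)\big)\big].$$

By (3), the inner product of this gradient with any unit vector is at most $2t$. So $z\mapsto P^z(h)$ is $2t$-Lipschitz in the Euclidean norm.

Also $|P_\sigma(h_i)-y_i|\le4t$. If $z_i\ge2$, it follows that

$$P^z(h_i)-y_i\ge0.977\cdot\frac t4-0.023\cdot4t\ge\frac t8 .$$

Symmetrically, $P^z(h_i)-y_i\le-t/8$ if $z_i\le-2$.

**Step 2: the inputs.** Let $\eta=1/(48\alpha\sqrt L)$. For $w,w'\in\mathbb R^k$, give the clients

$$P=P^{w+\eta g_1},\qquad Q=P^{w'+\eta g_2},$$

where $g_1,g_2$ are independent standard Gaussian vectors.

Suppose $w=w'$. Each $P(h)-Q(h)$ is then a mean-zero, $2\sqrt2\,t\eta$-Lipschitz function of $(g_1,g_2)$. Gaussian concentration and a union bound give

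$$\Pr\Big(d_{\mathcal H}(P,Q)>\frac t{8\alpha}\Big)\le2K\exp\Big(-\frac{1}{1024\,\alpha^2\eta^2}\Big)\le\frac1{64}. \tag{8}$$

Suppose instead that $\{w_i,w_i'\}=\{-3,3\}$ for some $i$. Step 1 gives

$$\Pr\big(d_{\mathcal H}(P,Q)<t/4\big)\le1/64. \tag{9}$$

Outside these exceptional events, a correct estimate is at most $5t/32$ in the first case and at least $7t/32$ in the second. The output laws in the two cases therefore have total variation distance at least $1/3-2/64\ge1/4$.

**Step 3: passing to the diagonal.** Make all coins public. Let the *view* $V$ consist of the coins, both sets of $m$ minority samples, and the transcript. Let $\Pi_{w,w'}$ be its density with respect to the law of the coins times counting measure.

Fix a view $v$. The likelihood of the samples from $P$, and the consistency of the source client's messages with $v$, depend only on $w+\eta g_1$. The corresponding target factors depend only on $w'+\eta g_2$. Hence

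$$\Pi_{w,w'}(v)=F_w(v)\,G_{w'}(v).$$

Each factor is the Gaussian convolution of a bounded nonnegative function. As a function of its parameter, it is either identically zero or smooth and positive.

Fix $i$, and fix common values for all other coordinates of $w$ and $w'$. Let $\Pi_{\pm\pm}$ be the four laws obtained by setting $w_i,w_i'\in\{\pm3\}$. Pointwise,

$$\sqrt{F_+F_-}\,(G_++G_-)\ge2\sqrt{F_+F_-G_+G_-}.$$

Integrate this inequality and use $\mathrm{Hel}^2(p,q)=2-2\int\sqrt{pq}$. Together with Step 2, this yields

$$\mathrm{Hel}^2(\Pi_{++},\Pi_{--})\ge\tfrac12\big[\mathrm{Hel}^2(\Pi_{++},\Pi_{-+})+\mathrm{Hel}^2(\Pi_{+-},\Pi_{--})\big]\ge\tfrac1{16}. \tag{10}$$

Let $\mathcal I_i(w)=\mathbb E\big(\partial_{w_i}\ln\Pi_{w,w}(V)\big)^2$ be the Fisher information along the diagonal. By Cauchy–Schwarz on the segment $-3\le w_i\le3$,

$$\mathrm{Hel}^2(\Pi_{++},\Pi_{--})\le6\int_{-3}^3\tfrac14\,\mathcal I_i(w)\,dw_i .$$

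Average over the other coordinates and sum over $i$. For $w$ uniform on $[-3,3]^k$, this gives

$$\frac k{16}\le9\,\mathbb E_w\sum_i\mathcal I_i(w). \tag{11}$$

**Step 4: bounding the information.** Fix $w$. The score is

$$\nabla_w\ln\Pi_{w,w}(V)=\eta^{-1}\,\mathbb E[g_1+g_2\mid V].$$

Applying (F3) to the conditional law of $(g_1,g_2)$ gives

$$\sum_i\mathcal I_i(w)\le\frac2{\eta^2}\,\mathbb E\big\|\mathbb E[(g_1,g_2)\mid V]\big\|_2^2\le\frac4{\eta^2}\,I(g_1,g_2;V).$$

Let $\mu$ attain $\kappa(\mathcal P)$. By convexity, $\mathrm{KL}(P^z\|\mu)\le\kappa(\mathcal P)$ for every $z$. The $2m$ samples therefore contribute at most $2m\kappa(\mathcal P)$ to the mutual information. The coins contribute nothing, and the transcript contributes at most $B$.

Substituting into (11) gives

$$B+2m\kappa(\mathcal P)\ge\frac{k\eta^2}{576}\ge\frac{c\ln|\mathcal P|}{\alpha^2L^4}. \qquad ∎$$

### A.4 Proof of Lemma 3

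Assume $E(s)>0$, and put $n=\lfloor\min\{N,(s/\varepsilon)^2\}\rfloor$.

If $n<144^2L$, give all source clients the same input, and likewise all target clients. Lemma 2 gives cost at least $cE(s)/L^4$, which proves the claim in this case.

Otherwise, let $\delta=72\sqrt{L/n}\le1/2$. Apply Lemma 1 to a largest $s$-separated family. Split the source clients into $n$ groups, each of weight at most $2/n$. Group $j$ receives $P_{\sigma_j}$, where $\sigma_1,\dots,\sigma_n$ are independent sign vectors. Every target client receives the fixed distribution $Q=2^{-k}\sum_\sigma P_\sigma$.

Under hypothesis $0$, all signs are uniform. Under hypothesis $i\in[k]$, the signs remain independent, but the $i$-th sign of every group has mean $\delta$.

Let $u=6t\sqrt{L/n}$. Under each hypothesis, Hoeffding's inequality shows that $a(P)$ is within $u$ of its mean with probability at least $63/64$. Under hypothesis $0$, that mean is $a(Q)$. Under hypothesis $i$,

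$$\mathbb E P(h_i)-Q(h_i)=\delta\,2^{-k}\sum_\sigma\sigma_i\big(P_\sigma(h_i)-y_i\big)\ge\frac{\delta t}4=3u .$$

So with probability at least $63/64$, the divergence is at most $u$ under hypothesis $0$ and at least $2u$ under hypothesis $i$. Since $n\le(t/\varepsilon)^2$, we have $u>2\varepsilon$. The laws $\Pi_0,\Pi_i$ of the coins and transcript thus have total variation distance at least $1/4$. Pinsker's inequality gives $\mathrm{KL}(\Pi_0\|\Pi_i)\ge1/8$.

Now fix the coins. The inputs that produce a transcript $v$ form a product set across the groups. With $b_{ji}(v)=\mathbb E_0[\sigma_{ji}\mid v]$, this gives

$$\frac{\Pi_i(v)}{\Pi_0(v)}=\prod_{j=1}^n\big(1+\delta\,b_{ji}(v)\big).$$

We have $\mathbb E_0b_{ji}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. By (F3), $\sum_{i,j}b_{ji}(v)^2\le2\ln(1/\Pi_0(v))$. A $B$-bit protocol therefore satisfies

$$\sum_i\mathrm{KL}(\Pi_0\|\Pi_i)\le\delta^2\,\mathbb E_0\sum_{i,j}b_{ji}^2\le2\delta^2B .$$

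Averaging over the coins yields $B\ge k/(16\delta^2)\ge c\,nE(s)/L^4$. ∎

### A.5 Proof of Lemma 4

We have $\|z\|_\infty\le\phi(z)\le\|z\|_\infty+1/32$. Evaluate the objective in (2) at the point mass on a member of $U$ within $1/32$ of $y$. Its value is at most $2/32+\lambda\ln|U|\le3/32$. This proves the second assertion.

For the first, let $p_z$ be the distribution on $\mathcal H\times\{\pm\}$ with weights proportional to $e^{\pm\gamma z_h}$. Then $(\nabla\phi(z))_h=p_z(h,+)-p_z(h,-)$. By Pinsker's inequality,

$$\gamma\langle\nabla\phi(z)-\nabla\phi(z'),z-z'\rangle=\mathrm{KL}(p_z\|p_{z'})+\mathrm{KL}(p_{z'}\|p_z)\ge\|\nabla\phi(z)-\nabla\phi(z')\|_1^2 . \tag{12}$$

Let $\bar u_y$ be the mean of $\pi_y$, and let $\theta_y=\nabla\phi(\bar u_y-y)$. The minimizer in (2) is unique and has full support. Its first-order condition is

$$\pi_y(u)\propto\exp(-\langle\theta_y,u\rangle/\lambda).$$

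Put $\Delta=\theta_y-\theta_{y'}$. Using (12),

$$\begin{aligned}
\lambda\big[\mathrm{KL}(\pi_y\|\pi_{y'})+\mathrm{KL}(\pi_{y'}\|\pi_y)\big]
&=-\langle\Delta,\bar u_y-\bar u_{y'}\rangle\\
&=-\langle\Delta,(\bar u_y-y)-(\bar u_{y'}-y')\rangle-\langle\Delta,y-y'\rangle\\
&\le-\|\Delta\|_1^2/\gamma+\|\Delta\|_1\|y-y'\|_\infty\\
&\le\tfrac\gamma4\|y-y'\|_\infty^2 . \qquad ∎
\end{aligned}$$

### A.6 Proof of Lemma 5

Set $s=\varepsilon/6$, $M=(n+1)/(200L)$ and $k=\lceil100(r+3)\rceil$. We first fix an arbitrary finitely supported joint prior on $(P,h)$. We construct a procedure that has error at most $\varepsilon/2$ at $h$ with probability at least $0.9$. Neither client is told $h$.

**Step 1: random probes.** Given $P$, draw $h_1,\dots,h_k$ independently from the conditional law of $h$. Put

$$y_j=s\lfloor P(h_j)/s\rfloor,\qquad Z_j=(h_j,y_j),\qquad Z=(Z_1,\dots,Z_k).$$

Each $Z_j$ takes at most $K(1+6/\varepsilon)\le e^L$ values, so $\mathrm{Ent}(Z)\le kL$.

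Given $P$, let $x_1,\dots,x_{n+1}$ be independent samples from $P$, independent also of $Z$. By the chain rule, there is $i\in\{0,\dots,n\}$ such that $S=(x_1,\dots,x_i)$ satisfies

$$I(Z;x_{i+1}\mid S)\le\frac{kL}{n+1}.$$

Let $\bar P=\mathbb E[P\mid Z,S]$ and $\mu=\mathbb E[P\mid S]$. These are the two conditional laws of $x_{i+1}$. Therefore

$$M\,\mathbb E\,\mathrm{KL}(\bar P\|\mu)\le k/200 . \tag{13}$$

Averaging preserves the constraints recorded in $Z$, so $\bar P(h_j)\in[y_j,y_j+s]$ for every $j$.

**Step 2: a low-entropy explanation of the probes.** Let $\ell=\lceil M\,\mathrm{KL}(\bar P\|\mu)\rceil$. For each value of $(S,\ell)$, fix a maximal $s$-separated subset of

$$\{P':M\,\mathrm{KL}(P'\|\mu)\le\ell\}.$$

By the definition of $r$, this subset has at most $e^{r+\ell}$ members. Let $V$ be its member nearest to $\bar P$. Then

$$|V(h_j)-y_j|\le2s\qquad\text{for every }j. \tag{14}$$

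Comparison with the law $2^{-\ell-1}$ gives $\mathrm{Ent}(\ell)\le\mathbb E\ell+1$. Together with (13), this yields

$$\mathrm{Ent}(V\mid S)\le r+2\,\mathbb E\ell+1\le r+3+\frac k{100}\le\frac k{50}.$$

By the chain rule, some $j\le k$ satisfies $I(V;Z_j\mid Z_{<j},S)\le1/50$.

**Step 3: the procedure for this prior.** The source client generates $Z_{<j}$ from $P$ and sends it, using $O(kL)$ bits. The target client draws $\tilde V$ from the conditional law of $V$ given $(Z_{<j},S)$ and outputs its profile.

The test classifier $h$ can be identified with $h_j$. By Pinsker's inequality, the laws of $(S,Z_{\le j},V)$ and $(S,Z_{\le j},\tilde V)$ are within $0.1$ in total variation. By (14), with probability at least $0.9$ we have $|\tilde V(h_j)-y_j|\le2s$. In that event, $|\tilde V(h)-P(h)|\le3s=\varepsilon/2$.

**Step 4: removing the prior.** Restrict $P$ to a finite grid of distributions. Choose the grid so fine that rounding changes the profile by at most $\varepsilon/8$ and the law of $n$ samples by at most $0.1$ in total variation. Round the output coordinates to multiples of $\varepsilon/8$.

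There are now finitely many pairs $(P,h)$, and finitely many deterministic procedures with the stated message length. By Step 3 and the minimax theorem, one public mixture of procedures has error at most $5\varepsilon/8$ with probability at least $0.9$ on every grid pair.

On a general input, the source client first rounds $P$ to the grid. The error is then at most $3\varepsilon/4$ with probability at least $0.8$. ∎

### A.7 Proof of Theorem 1

**Lower bounds.** Lemma 2 with $m=0$ gives the lower bound in (4). With $\alpha=1$, it gives

$$B\ge cL^{-4}\big(\ln|\mathcal P|-CL^4m\,\kappa(\mathcal P)\big).$$

Taking the supremum over $\mathcal P$ gives the lower bound in (5). Lemma 3 gives the one in (6).

**Upper bound in (4).** For $\alpha<8$, use Section 3.1. Otherwise, run Algorithm 1. It has at most $2L$ stages, so its budget gives the stated cost.

Apply (F2) with $\delta=1/(20L)$. As long as no mismatch occurs, the clients share a center $o$ that is within $t$ of both profiles. In particular, $d_{\mathcal H}(P,Q)\le2t$. Since $t>\varepsilon/2$, both normalized profiles are within $1/32$ of $U$.

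Consider a stage with $d_{\mathcal H}(P,Q)<2t/\alpha$. By Lemma 4, the KL divergence between the two laws of the $CL$ points is at most

$$\frac{CL\gamma}{\lambda\alpha^2}=O\Big(\frac{L^2(1+E(\varepsilon/64))}{\alpha^2}\Big).$$

By (F2) and Markov's inequality, the budget is exceeded with probability at most $1/(20L)$.

The points lie in $[-2,2]^K$. By Hoeffding's inequality, their average is within $1/8$ of its mean except with probability $1/(20L)$. In that event,

$$\|a-o'\|_\infty\le\frac{7t}{32},\qquad \|b-o'\|_\infty\le\frac{7t}{32}+\frac{2t}\alpha\le\frac t2,$$

so the algorithm continues.

Sum the three failure probabilities over the stages. With probability at least $0.7$, no mismatch occurs and the algorithm stops early only when $d_{\mathcal H}(P,Q)\ge2t/\alpha$. An early output then satisfies $d_{\mathcal H}\le2t\le\alpha d_{\mathcal H}$. If the loop ends, then $d_{\mathcal H}\le\varepsilon$ and the output $0$ is correct.

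**Upper bound in (5).** Run Algorithm 3. By Lemma 5, Hoeffding's inequality and a union bound, all $K$ medians have error at most $3\varepsilon/4$ with probability at least $2/3$. The batch size $n$ satisfies $n+1\ge m/T$, and $E$ is nonincreasing in its second argument. The total cost is therefore at most $CL^2(1+E(\varepsilon/6,cm/L^2))$.

**Upper bound in (6).** In Algorithm 2, we have $J\le2L$ and $\|q_j-q_{j+1}\|_\infty\le3t_j$. By Hoeffding's inequality, with probability at least $2/3$, every level average in both domains is within $\varepsilon/(8L)$ of the average over all clients.

The levels telescope to the average of $q_0$, which is within $\varepsilon/4$ of the true profile. Each profile is thus recovered within $\varepsilon/2$. Level $j$ costs $O(\min\{N,n_j\}E(t_j))$ bits, and these costs sum to at most $CL^4W_N(\varepsilon/4)$. ∎

### A.8 Proof of Corollary 1

The protocols of Sections 3.1 and 4.3 recover $a(P)-a(Q)$ within $\varepsilon$. A coordinate of largest estimated absolute value is a $2\varepsilon$-optimal classifier, and naming it costs $O(L)$ bits. Conversely, given a nearly best $h$, the clients obtain an estimate by sending $P(h)$ and $Q(h)$ with $O(L)$ bits.

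For the second assertion, choose $x_0,x_1\in X$ whose point masses attain the largest possible divergence $d_{\max}$. Use the extractors

$$\zeta_1(x,b)=x,\qquad \zeta_2(x,b)=x_b .$$

Take the inputs of Appendix A.3 and append an independent bit $b$. In the target domain, let $b=0$. In the source domain, let $b=1$ with probability $3t/(16d_{\max})$. This is a valid probability because (3) gives $d_{\max}\ge t/2$.

The divergence under $\zeta_2$ is exactly $3t/16$. Under $\zeta_1$, it is at most $t/8$ or at least $t/4$, outside the events in (8) and (9). Since $\varepsilon\le t/32$, an $\varepsilon$-optimal choice of extractor distinguishes the two cases. That is the only property of the output used in Appendix A.3. ∎

### A.9 Proof of Corollary 2

Constants here may depend on $D$, and $L=O(\log(1/\varepsilon))$. Put $\tau=1$ for the linear class and $\tau=3$ for the ReLU class. We consider scales $s\ge\varepsilon/64$.

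**Upper bound on $E$.** Every distribution has an $s$-approximation for halfspaces with $O(s^{-2D/(D+1)})$ points (Matoušek, 1995).

For the ReLU class, write $u_+=(u+|u|)/2$. The profile is then determined by the mean of $P$ and by the symmetric zonoid in $\mathbb R^{D+1}$ with support function $v\mapsto\mathbb E_P|\langle v,(x,1)\rangle|$. Every such zonoid is approximated within a factor $1+s$ by a sum of $\tilde O(s^{-2D/(D+3)})$ segments (Matoušek, 1996).

Each point or segment can be stored to sufficient precision with $O(L)$ bits. Hence $E(s)=\tilde O(s^{-2D/(D+\tau)})$ for both classes.

**Lower bound on $E$.** Fix a nonzero smooth function $\psi$ supported inside the unit cube, with $|\psi|\le1$, $\int\psi=0$ and $\int x\psi=0$. For an integer $M\ge1$ and $0<\beta\le1$, consider the densities

$$1+\beta\sum_{j\in\{0,\dots,M-1\}^D}\sigma_j\,\psi(Mx-j).$$

By the Gilbert–Varshamov bound, there are at least $e^{M^D/8}$ sign vectors with pairwise Hamming distance at least $M^D/4$. Each corresponding density has KL divergence at most $\beta^2$ from the uniform density. The difference $\nu$ of any two satisfies

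$$\|\nu\|_2\ge c\beta,\qquad \|\nabla\nu\|_2\le CM\|\nu\|_2 .$$

Let $\rho$ be the step function or the ReLU, and put $F_w(b)=\int\rho(\langle w,x\rangle-b)\,\nu(x)\,dx$. The moment conditions imply that $F_w$ vanishes for $|b|>\sqrt D$. Its derivative of order $(\tau+1)/2$ is, up to sign, the projection of $\nu$ onto the direction $w$. Plancherel's identity, polar coordinates and Jensen's inequality give

$$\int_{S^{D-1}}\int F_w(b)^2\,db\,dw=c\int|\hat\nu(\xi)|^2\,\|\xi\|_2^{-(D+\tau)}\,d\xi\ \ge\ c'\beta^2M^{-(D+\tau)}.$$

So $\sup_{w,b}|F_w(b)|\ge c\beta M^{-(D+\tau)/2}$. Rounding the points and parameters to their grids changes expectations by $O(\varepsilon^2)$ and does not increase KL divergence.

Take $\beta=CsM^{(D+\tau)/2}$. For every $M\le cs^{-2/(D+\tau)}$, we obtain

$$E(s,m)\ge\frac{M^D}8-Cms^2M^{D+\tau}.$$

If also $M\le c(ms^2)^{-1/\tau}$, the right side is at least $M^D/16$.

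With Theorem 1, these bounds give the table and the lower bound in (7). The supremum in $W_N$ is attained, up to the hidden factors, at a scale of order $\varepsilon\sqrt N$. The additive $1$ is necessary because no output is correct both for $P=Q$ and for a pair at constant distance.

**Upper bound in (7).** Section 3.1 gives the first term. If $m<CL/\varepsilon$, that term is already the minimum up to logarithmic factors.

Otherwise, let $\delta=\min\{1,m\varepsilon^2/(CL)\}$. Halfspaces have a $\delta$-cover of size $O(\delta^{-D})$ under the distance $P(h\ne h')$ (Haussler, 1995; Matoušek, 1995). The source client sends this cover and its $P$-values to precision $\varepsilon/4$, using $O(L\delta^{-D})$ bits.

Let $\hat P$ be the empirical distribution of the target client's $m$ source examples. For each $h$, the target client selects the member $h'$ of the cover that minimizes $\hat P(h\ne h')$. It estimates $P(h)$ by the received value of $P(h')$ plus $\hat P(h-h')$.

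Apply Bernstein's inequality to all $K^2$ pairs. With probability at least $2/3$, every selected pair has $P(h\ne h')=O(\delta+L/m)$, and every sampling error is

$$O\big(\sqrt{\delta L/m}+L/m\big)\le\varepsilon/2 .$$

The target client announces the resulting divergence to precision $\varepsilon/4$. ∎
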